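# Data-based price discrimination in thin markets: instance optimality at nearly the uniform-pricing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller observes $n$ buyers scattered over many markets. Pooling the markets wastes information, and pricing each one separately overfits. Is there a best compromise? We show that there nearly is, when valuation densities are Lipschitz, revenue is strongly concave, and every market has $o(\log^3 n)$ observations in expectation. Under every such distribution, one prior-free strategy comes within $n^{-2/3+o(1)}$ of the best strategy that treats market labels symmetrically, even one designed with knowledge of the distribution. The exponent is optimal, equals that of uniform pricing, and does not depend on the number of markets. For large $n$, the strategy also earns strictly more in expectation than uniform empirical revenue maximization under every such distribution. The thinness condition has the right order: with $C\log^3 n$ observations per market and $C$ large, every strategy can fall short of the same benchmark by order $1/\log^2 n$.

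## 1 Introduction

A seller who knows the distribution of valuations cannot lose from third-degree price discrimination (3PD). Xie, Zhu and Shishkin (2025), henceforth XZS, ask what remains of this principle when the seller has only a sample. They study two forms of empirical revenue maximization (ERM). Uniform ERM approaches the best uniform revenue at rate $n^{-2/3}$. The $K$-markets ERM strategy splits a scalar covariate into intervals and prices each separately. It approaches the best 3PD revenue at rate $n^{-1/2}$, provided that demand is smooth in the covariate. Both rates are minimax optimal. XZS conclude that 3PD suffers a curse of dimensionality and that their two strategies cannot be ranked in general.

The seller is left without a recommendation when markets contain few observations each. Rich covariates produce exactly this case: a million records split by twenty binary attributes leave about one record per market. No strategy can then guarantee anything close to the full-information revenue. The useful question is how much the sample is worth, and whether the seller can collect that amount without knowing the distribution.

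Call a strategy *anonymous* if relabeling the markets relabels its prices. Both ERM strategies are anonymous. So are the usual ways of shrinking toward a common price, clustering markets by their data, or testing before discriminating. Let $V_n(F)$ be the highest expected revenue of an anonymous strategy under the distribution $F$, where the strategy may be chosen knowing $F$.

We keep the Lipschitz and strong concavity conditions of XZS. We assume no relation between the demands in different markets. The number of markets is arbitrary and their shares are unknown. Let $m$ bound the expected number of observations in each market. There are three results.

1. **The value of the sample is attainable at nearly the uniform-pricing rate.** If $m=o(\log^3 n)$, one strategy earns $V_n(F)-n^{-2/3+o(1)}$ for every $F$ (Theorem 1). This is consistent with the lower bounds of XZS, whose benchmark is full information. The gap between full information and $V_n(F)$ remains, but not knowing which anonymous strategy suits $F$ adds no curse of dimensionality.

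2. **The comparison with ERM is no longer ambiguous.** If $m\le c\log^3 n$ and $n$ is large, this strategy earns strictly more in expectation than uniform ERM for every $F$. It also beats $K$-markets ERM as implemented by XZS (Theorem 2).

3. **The exponent and the order of the threshold are sharp.** In classes that contain a neighborhood of the uniform density, no strategy improves on $n^{-2/3}$. With $K$ equal markets and $n/K\ge C\log^3(2K)$, none improves on $(K/n)^{2/3}$ (Theorem 3).

### 1.1 Related literature

**Pricing from samples.** Huang, Mansour and Roughgarden (2018) study the sample complexity of a single price. Devanur, Huang and Psomas (2016) add a signal that orders the valuation distributions. Like XZS, they compare with full information. Gupta and Kallus (2022) are closer to our question. They pool data across many small optimization problems by shrinking each empirical distribution toward an anchor, and they learn the best amount of shrinkage. Our benchmark is the set of all anonymous strategies.

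**Compound decisions.** The benchmark comes from Robbins (1951), Hannan and Robbins (1955), and Greenshtein and Ritov (2009). Learning about units seen $j$ times from units seen $j+1$ times is the idea of Good (1953) and Robbins (1956). Sharp regret rates are known for normal and Poisson means (Polyanskiy and Wu, 2021). They are also known, up to logarithms, for estimating a discrete distribution (Orlitsky and Suresh, 2015; Han, Niles-Weed, Shen and Wu, 2025). There each unit has one unknown number, whereas each of our markets has an unknown demand curve. Li and Yang (2026) study a nonparametric compound problem in which the other units need not identify the Bayes rule. Here the random numbers of observations per market provide identification.

**Tools.** We use an inequality of Han and Niles-Weed (2024) on permutation mixtures. We also adapt hyperbolic cross approximation (Smolyak, 1963), approximation through holomorphic dependence (Cohen and DeVore, 2015), and trimmed means (Lugosi and Mendelson, 2021). We prove the versions of these three that we need.

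## 2 Setup

A buyer belongs to market $X\in\{1,\dots,K\}$ and has valuation $Y\in[0,1]$. Market $k$ has share $w_k>0$ and valuation density $f_k$. Write $F=(w_k,f_k)_{k\le K}$. A price vector $p$ earns
$$R(p)=\sum_k w_k r_k(p_k),\qquad r_k(p)=p\int_p^1 f_k(y)\,dy .$$
Let $R_D^*$ be the maximum over all price vectors and $R_U^*$ the maximum over constant ones.

**Assumption 1.** The seller observes $n$ i.i.d. draws $(Y_i,X_i)$ from $F$.

**Assumption 2.** Each $f_k$ lies in the class $\mathcal P$ of densities $f$ that are $C_0$-Lipschitz and satisfy $2f(y)+yf'(y)\ge C^*$ almost everywhere. Here $C_0,C^*>0$ are known.

These are parts (i) and (ii) of Assumption 2 in XZS. They are preserved by mixing, so the markets can be the pieces of any finite partition of any covariate space. Let $\mathcal F_m$ be the set of such $F$ with $\lambda_k\equiv nw_k\le m$ for all $k$.

Let $f\in\mathcal P$ have revenue function $r$, and put $\bar C=2+3C_0$. Since $(y^2f)'\ge C^*y$,
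$$C^*/2\le f\le 1+C_0,\qquad -\bar C\le r''\le -C^*,\qquad |r'|\le\bar C. \tag{1}$$
Since $r'(0)=1$ and $r'(1)=-f(1)$, the optimal price lies in $[1/\bar C,\,1-C^*/(2\bar C)]$.

Let $Z_k$ be the multiset of valuations observed in market $k$, which we call its *sample*. A *strategy* is a measurable map from $(Z_1,\dots,Z_K)$ to $[0,1]^K$. It is *anonymous* if permuting the samples permutes the prices in the same way. A *uniform strategy* sets one price as a function of the pooled valuations, so it is anonymous. Define
$$V_n(F)=\sup_{\check p\text{ anonymous}}\mathbb E_F R(\check p).$$
Then $R_U^*\le V_n(F)\le R_D^*$. By concavity, randomization would not raise $V_n(F)$.

The ERM price for a nonempty sample $z$ maximizes $p\cdot\#\{y\in z:y\ge p\}$. Uniform ERM, $\hat p_U$, applies this to the pooled valuations. The $K$-markets ERM strategy, $\hat p_D$, applies it to each $Z_k$. In an empty market $\hat p_D$ charges $1$, as in the numerical study of XZS.

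**Notation.** The constants $c,C$ may change between lines. They, and the meaning of "$n$ large," depend only on $(C_0,C^*)$. We write $\|a\|^2=\sum_k w_ka_k^2$. For a sample $z$, $|z|$ is its size, $z-y$ is $z$ with one copy of $y$ removed, and $f^{\otimes}(z)=\prod_{y\in z}f(y)$. The measure $\nu$ on samples is Lebesgue measure on $[0,1]^j$ divided by $j!$ for size $j$, with mass one on the empty sample.

## 3 The pooled strategy

### 3.1 Construction

If the total number of observations were Poisson with mean $n$, the samples would be independent with $\nu$-densities
$$P_k(z)=e^{-\lambda_k}\lambda_k^{|z|}f_k^{\otimes}(z).$$
Define
$$W(z)=\sum_k\lambda_kP_k(z),\qquad J(z,y)=\sum_k\lambda_kP_k(z)f_k(y).$$
Then $J(z,\cdot)/W(z)\in\mathcal P$ is the valuation density of a new buyer whose market produced the sample $z$. Let $p^\circ(z)$ be its optimal price, and let $p^\circ$ also denote the vector $(p^\circ(Z_k))_k$.

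The seller can estimate $J$ because $J(z,y)=\sum_kP_k(z\cup\{y\})$. That is, $J$ describes how often samples with one more observation occur. The difficulty is that $J$ is a function of $|z|+1$ real variables. The following lemma reduces this to a nearly one-dimensional problem.

Fix $m\in[\log n,\log^3 n]$. Thinner markets are covered because $\mathcal F_m$ increases with $m$. Set
$$M=\lceil 12m\rceil,\qquad B=\lceil M^{1/3}\rceil,\qquad \Lambda=\sqrt{B\log n},\qquad S=\lceil\tfrac13\log_2 n\rceil .$$
For large $n$ we have $B\le2\Lambda$, and any fixed power of $\log n$ is at most $e^{\Lambda}$.

**Lemma 1.** For large $n$ there are disjoint sets of samples, called cells, with union $\mathcal T$, and bounded kernels $\pi_0,\dots,\pi_S$. They depend only on $(n,m,C_0,C^*)$ and satisfy the following for all $F\in\mathcal F_m$, all $k$ and all $t\le S$.

(a) The samples in a cell have a common size, at most $M$. If $z,z'$ share a cell, then $P_k(z)\le e^{C\Lambda}P_k(z')$. The samples of size at most $M$ outside $\mathcal T$ have $P_k$-probability at most $2n^{-2}$.

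(b) $\pi_t(z,z')=0$ unless $z,z'$ share a cell. Moreover,
$$\int\pi_t(z,z')^2\,\nu(dz')=\pi_t(z,z),\qquad \int\pi_t(z,z)\,\nu(dz)\le2^te^{C\Lambda}.$$

(c) With $\Pi_tP(z)=\int\pi_t(z,z')P(z')\,\nu(dz')$,
$$\int_{\mathcal T}\frac{(P_k-\Pi_tP_k)^2}{P_k}\,d\nu\le4^{-t}e^{C\Lambda}.$$

We also need the Haar kernels. Let $h_s(y,y')$ equal $2^s$ if $y,y'$ lie in the same dyadic interval of length $2^{-s}$, and $0$ otherwise. Put $d_0=1$ and $d_s=h_s-h_{s-1}$ for $s\ge1$.

The *pooled strategy* $\hat p$ takes any uniform strategy $u$ as its default and proceeds as follows.

1. For each market $l$, form
$$U_l(z,y)=\sum_{y'\in Z_l}\sum_{s=0}^S\pi_{S-s}(z,Z_l-y')\,d_s(y,y').$$

2. Let $\hat J_k(z,y)$ be the sum of the $U_l(z,y)$ over $l\ne k$, after discarding the $q=\lceil10\log n\rceil$ terms of largest absolute value. In a tie, discard positive terms first. If no term remains, the sum is zero.

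3. With $\inf\emptyset=1$, put
$$\tilde p_k(z)=\inf\Big\{p\in[0,1]:\int_p^1\hat J_k(z,y)\,dy\le p\,\hat J_k(z,p)\Big\},\qquad \tilde p=(\tilde p_k(Z_k))_k .$$

4. Compute
$$\hat\Gamma(u)=\frac1n\sum_k\sum_{y\in Z_k}\big(\tilde p_k(Z_k-y)-u\big)^2 .$$
Charge $\tilde p$ if $\hat\Gamma(u)>C_3\eta$, and charge $u$ everywhere otherwise. Here $C_3=1+24(\bar C+2)/C^*$ and $\eta=n^{-2/3}e^{C_2\Lambda}$, with $C_2$ fixed in Appendix A.

### 3.2 Revenue guarantees

**Theorem 1.** Let Assumptions 1 and 2 hold, let $n$ be large, and let $\log n\le m\le\log^3n$. There is a constant $C_1$ such that, for every $K$, every $F\in\mathcal F_m$ and every default $u$:

(i) $\displaystyle V_n(F)-\mathbb E_FR(\hat p)\le\varepsilon_n\equiv n^{-2/3}\exp\big(C_1m^{1/6}\sqrt{\log n}\big)$;

(ii) $R(\hat p)\ge R(u)$ with probability at least $1-n^{-7}$.

Thus $\varepsilon_n=n^{-2/3+o(1)}$ when $m=o(\log^3n)$. Put $c_1=\min\{1,(6C_1)^{-6}\}$. Then $\varepsilon_n\le n^{-1/2}$ whenever $m\le c_1\log^3n$.

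**Remark.** Consider a Bayesian seller whose prior on $\mathcal F_m$ is invariant under relabeling the markets. Averaging her strategy over relabelings makes it anonymous and, by concavity, does not reduce her expected revenue. Hence $\hat p$ is within $\varepsilon_n$ of Bayes optimal for all such priors at once.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $n$ be large, and let $\log n\le m\le c_1\log^3n$. There is a default $u$, depending only on $(n,C_0,C^*)$, such that for every $K$ and every $F\in\mathcal F_m$:

(i) $\mathbb E_FR(\hat p)>\mathbb E_FR(\hat p_U)$;

(ii) $\mathbb E_FR(\hat p)>\mathbb E_FR(\hat p_D)$;

(iii) if $nw_k\ge1$ for all $k$, then (ii) holds for any anonymous way of pricing the empty markets in $\hat p_D$, and
$$\mathbb E_FR(\hat p)\ge R_U^*+c\,(R_D^*-R_U^*)^{5/2}-\varepsilon_n .$$

When all markets have the same demand, discrimination cannot help. The strict inequality in (i) then comes from a slight smoothing of ERM, and the margin we prove is only of order $n^{-6}$. Part (iii) gives the substantive gain. One expected observation per market turns any fixed value of discrimination into a fixed gain over the best uniform price, once $n$ is large.

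## 4 Information-theoretic limitation of pooling

Let $\mathscr R_n(K)$ be the minimax value of $V_n(F)-\mathbb E_FR(\check p)$. The infimum is over all strategies, anonymous or not. The supremum is over all $F$ that satisfy Assumption 2 and have $w_k=1/K$.

**Theorem 3.** Let Assumptions 1 and 2 hold with $C^*<2$.

(i) $\mathscr R_n(K)\ge c\,n^{-2/3}$ for all $n$ and $K$.

(ii) $\mathscr R_n(K)\ge c\,(K/n)^{2/3}$ whenever $n/K\ge C\log^3(2K)$.

For $C^*<2$ and large $n$, Theorems 1 and 3 give the following picture.

| Observations per market, $n/K$ | $\mathscr R_n(K)$ |
|---|---|
| $o(\log^3n)$ | $n^{-2/3+o(1)}$ |
| at most $c_1\log^3n$ | at most $n^{-1/2}$ |
| at least $C\log^3n$ | at least $c\,(K/n)^{2/3}$ |

The last entry has the order of the estimation error that XZS obtain for $K$-markets ERM. Between the last two rows, the deficiency rises from a negative power of $n$ to at least order $1/\log^2n$. More observations can widen the gap because they also raise the benchmark.

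### 4.1 Sketches of the proofs

For Theorem 1, we first show that the revenue lost by any anonymous strategy, relative to $p^\circ$, is comparable to its squared distance from $p^\circ$. This makes $p^\circ$ nearly optimal. It also lets Step 4 compare revenues by measuring distances.

We then estimate $J$. Its component at scale $2^{-s}$ in $y$ has relative size $2^{-s}$, so that component needs only relative accuracy $2^{s-S}$ in $z$. By Lemma 1, each scale costs about $2^s\cdot2^{S-s}$ parameters. Up to factors $e^{C\Lambda}$, the squared error is $4^{-S}+2^S/n$, as for a single Lipschitz density.

For Theorem 3(ii), we give each market a signature among the low valuations and an unrelated perturbation near the optimal price. A sample of size $\mu$ reveals about $\mu^{1/3}$ bits of the signature. Once this exceeds a multiple of $\log K$, a strategy designed for $F$ can recognize each market from its sample and look up its price. The seller has no such list.

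## 5 Discussions

In thin markets, the ambiguity found by XZS is a property of the two ERM strategies. A third strategy improves on both, and no anonymous strategy does much better under any distribution in the class.

Three limits should be kept in view. First, the benchmark excludes strategies that use a known geometry among the markets, such as smoothness across neighboring intervals. Second, the total sample size must be large, and we make no claim about practical constants or computation time. Third, we do not settle the closing question of XZS, which asks for a ranking of the two ERM strategies against each other over a finite range of $n$.

**An open problem.** Suppose $n/K\sim\theta\log^3n$. Our results show that $\mathscr R_n(K)$ decays polynomially for small $\theta$ and does not for large $\theta$. Is there a single critical value of $\theta$, and what is the exponent below it?

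## Appendix A. Proofs for upper bounds

We work in the Poisson model, where the $Z_k$ are independent with densities $P_k$. Conditioning on $\sum_k|Z_k|=n$ gives the model of Assumption 1, and this event has probability at least $1/(e\sqrt n)$. Call an event *negligible* if its intersection with $\{\sum_k|Z_k|=n\}$ has Poisson probability at most $Cn^{-8}$. For large $n$, a bounded number of negligible events have total probability at most $n^{-7}$ under Assumption 1.

The formula for $P_k$ gives, for bounded $\phi$,
$$\mathbb E\sum_{y\in Z_k}\phi(Z_k-y,y)=\lambda_k\iint\phi(z,y)P_k(z)f_k(y)\,dy\,\nu(dz). \tag{2}$$
Fix a $1/B$-net $\mathcal N\subset\mathcal P$ in the supremum norm with $|\mathcal N|\le e^{CB}$ (Kolmogorov and Tikhomirov, 1959). The constant $C_2$ in $\eta$ is chosen large enough for the next two lemmas, neither of which involves the threshold in Step 4.

**Lemma A.1.** For each anonymous strategy $\check p$, outside a negligible event,
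$$\frac{C^*}4\|\check p-p^\circ\|^2-\eta\le R(p^\circ)-R(\check p)\le\bar C\|\check p-p^\circ\|^2+\eta .$$

*Proof.* Put $a_k=\check p_k-p^\circ(Z_k)$, with $a_k=0$ if the total count is not $n$. Put $g_k(z)=r_k'(p^\circ(z))$ and $L=\sum_kw_kg_k(Z_k)a_k$. By (1),
$$\tfrac{C^*}2\|a\|^2-L\le R(p^\circ)-R(\check p)\le\tfrac{\bar C}2\|a\|^2-L .$$
It therefore suffices to show that $|L|\le\frac{C^*}4\|a\|^2+\eta$ outside a negligible event.

*Step 1: marks.* Given the data, draw independent marks $\xi_k\in\{-1,0,1\}$ with
$$\Pr(\xi_k=\pm1\mid Z_k=z)=\frac{\lambda_k}{4m}\Big(1\pm\frac{g_k(z)}{2\bar C}\Big).$$
Let $Q_k$ be the density of $(Z_k,\xi_k)$. Let $\mathbb P$ be the law of these $K$ pairs in uniformly random order, and let $\mathbb Q=(K^{-1}\sum_kQ_k)^{\otimes K}$.

The first-order condition for $p^\circ(z)$ is $\sum_k\lambda_kP_k(z)g_k(z)=0$. So under $\mathbb Q$, given the samples, the marks are independent and symmetric about zero. For real $t$, define
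$$T=\sum_k\big(t\xi_ka_k-\tfrac12t^2\xi_k^2a_k^2\big).$$
Since $\cosh x\le e^{x^2/2}$, we have $\mathbb E_{\mathbb Q}e^T\le1$. By anonymity, $T$ is unchanged when the pairs are permuted. The Cauchy–Schwarz inequality now gives
$$\mathbb Ee^{T/2}=\mathbb E_{\mathbb P}e^{T/2}\le\big(1+\chi^2(\mathbb P\|\mathbb Q)\big)^{1/2}. \tag{3}$$

*Step 2: the divergence.* Theorem 1.2(2) of Han and Niles-Weed (2024) states that, for any probability densities $Q_1,\dots,Q_K$ and with $\mathbb P,\mathbb Q$ formed as above,
$$1+\chi^2(\mathbb P\|\mathbb Q)\le(e/\alpha^2)^{\mathsf C}.$$
Here $\alpha=\min_{k,l}\int\sqrt{Q_kQ_l}$ is assumed positive, and $\mathsf C$ is the supremum of $\sum_k\rho_k\chi^2(Q_k\|\sum_l\rho_lQ_l)$ over probability vectors $\rho$.

Every $Q_k$ puts mass at least $e^{-m}/2$ on $(\emptyset,0)$, so $\alpha\ge e^{-m}/2$.

To bound $\mathsf C$, place the markets with $\lambda_k<1$ in one group. Group the others by $\lfloor\lambda_k\rfloor$ and by a nearest point of $\mathcal N$ to $f_k$. There are at most $1+me^{CB}$ groups, and
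$$\mathsf C\le\sup_\rho\sum_{G}\int\frac{\sum_{k\in G}\rho_kQ_k^2}{\sum_{k\in G}\rho_kQ_k},$$
where groups $G$ of zero weight are omitted. The first group contributes at most
$$\int\max_{k\in G}Q_k\le3\int(1+C_0)^{|z|}\,\nu(dz)=3e^{1+C_0}.$$
By convexity of $1/x$, any other group contributes at most $\max_{k,l\in G}\int Q_k^2/Q_l$. Within such a group, the mark probabilities differ by a factor of at most $6$. Also $|\lambda_kf_k-\lambda_lf_l|\le1+C_0+2\lambda_l/B$. Hence
$$\int\frac{Q_k^2}{Q_l}\le6\int\frac{P_k^2}{P_l}\,d\nu=6\exp\int_0^1\frac{(\lambda_kf_k-\lambda_lf_l)^2}{\lambda_lf_l}\,dy\le6e^{C(1+m/B^2)}\le e^{CB}.$$
It follows that $\mathsf C\le e^{C\Lambda}$ and $\log(1+\chi^2(\mathbb P\|\mathbb Q))\le e^{C\Lambda}$.

*Step 3: removing the marks.* We have
$$\mathbb E[T\mid Z_1,\dots,Z_K]=\frac n{4m}\Big(\frac{tL}{\bar C}-t^2\|a\|^2\Big).$$
By Jensen's inequality, (3) and Markov's inequality, this exceeds $e^{C\Lambda}+16\log n$ with probability at most $n^{-8}$. Taking $t=\pm C^*/(4\bar C)$ gives $|L|\le\frac{C^*}4\|a\|^2+e^{C\Lambda}/n$ outside a negligible event. ∎

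**Lemma A.2.** Outside a negligible event, $\|\tilde p-p^\circ\|^2\le\eta$, and for all $u\in[0,1]$,
$$\hat\Gamma(u)\le6\|u-p^\circ\|^2+\eta,\qquad\|u-p^\circ\|^2\le6\hat\Gamma(u)+\eta .$$

*Proof.* Fix $z\in\mathcal T$.

*Approximation error.* Write $D_sf(y)=\int d_s(y,y')f(y')\,dy'$. For $f\in\mathcal P$ we have $|D_sf|\le C2^{-s}$ and $|f-\sum_{s\le S}D_sf|\le C2^{-S}$. By (2),
$$\mathbb EU_l(z,y)=\lambda_l\sum_s\Pi_{S-s}P_l(z)\,D_sf_l(y).$$
So, for every $y$,
$$\Big|\sum_l\mathbb EU_l(z,y)-J(z,y)\Big|\le b(z)\equiv C\sum_l\lambda_l\Big(2^{-S}P_l(z)+\sum_s2^{-s}|P_l-\Pi_{S-s}P_l|(z)\Big).$$
Apply Cauchy–Schwarz with weights $\lambda_lP_l(z)$, then Lemma 1(c) and $\sum_l\lambda_l=n$:
$$\int_{\mathcal T}\frac{b^2}W\,d\nu\le C(S+2)\sum_l\lambda_l\Big(4^{-S}+\sum_s4^{-s}4^{s-S}e^{C\Lambda}\Big)\le n4^{-S}e^{C\Lambda}. \tag{4}$$

*Estimation error.* The term $U_l(z,y)$ vanishes unless $|Z_l|=|z|+1\le M+1$. By Cauchy–Schwarz and (2),
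$$\sum_l\mathbb EU_l(z,y)^2\le(M+1)(S+1)\sum_s\iint\pi_{S-s}(z,z')^2d_s(y,y')^2J(z',y')\,dy'\,\nu(dz').$$
Only $z'$ in the cell of $z$ contribute. For these, $J(z',y')\le e^{C\Lambda}W(z)$ by (1) and Lemma 1(a). Also $\int d_s(y,y')^2dy'\le2^s$. By Lemma 1(b), the last display is at most
$$v(z)\equiv e^{C\Lambda}W(z)\sum_s2^s\pi_{S-s}(z,z),\qquad\text{and}\qquad\int_{\mathcal T}\frac vW\,d\nu\le2^Se^{C\Lambda}. \tag{5}$$

Each $U_l(z,\cdot)$ is constant on the $2^S$ dyadic intervals. Lemma C.1 and a union bound show that, for each $k$, with probability at least $1-n^{-9}$,
$$\sup_y|\hat J_k(z,y)-J(z,y)|\le\omega(z)\equiv b(z)+C\sqrt{qv(z)} .$$

*Price error.* The function $p\mapsto\int_p^1J(z,y)\,dy-pJ(z,p)$ vanishes at $p^\circ(z)$ and has slope at most $-C^*W(z)$. Replacing $J$ by $\hat J_k$ changes it by at most $\omega(z)$. Therefore $|\tilde p_k(z)-p^\circ(z)|\le\omega(z)/(C^*W(z))$.

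Define $\beta=\min\{1,(\omega/(C^*W))^2\}$ on $\mathcal T$. Put $\beta=1$ on the other samples of size at most $M$, and $\beta=0$ on larger samples. For every $k$ and every $z$ with $|z|\le M$,
$$\Pr\big((\tilde p_k(z)-p^\circ(z))^2>\beta(z)\big)\le n^{-9}. \tag{6}$$
Write $\langle\phi\rangle=n^{-1}\int\phi W\,d\nu$. By (4), (5) and Lemma 1(a),
$$\langle\beta\rangle\le n^{-2/3}e^{C\Lambda}. \tag{7}$$

*Summing over markets.* For a function $\phi$ with values in $[0,1]$ that vanishes on samples larger than $M$, let
$$\Sigma_1(\phi)=\sum_kw_k\phi(Z_k),\qquad\Sigma_2(\phi)=\frac1n\sum_k\sum_{y\in Z_k}\phi(Z_k-y).$$
By (2), both have mean $\langle\phi\rangle$. Both are sums over $k$ of independent terms in $[0,(M+1)/n]$. By Bernstein's inequality, with probability at least $1-n^{-10}$,
$$|\Sigma_i(\phi)-\langle\phi\rangle|\le\tfrac12\langle\phi\rangle+CM\log n/n,\qquad i=1,2. \tag{8}$$
Apply (8) to $\beta$ and to $\phi_u(z)=(p^\circ(z)-u)^2\mathbf 1\{|z|\le M\}$ for $u\in\{0,1/n,\dots,1\}$. When the total count is $n$, moving $u$ by at most $1/n$ changes each term in (8) by at most $2/n$. So (8) holds for all $u\in[0,1]$ outside a negligible event.

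The probability that some sample is larger than $M$ is at most
$$\sum_k\lambda_k\Pr(|Z_k|\ge M)\le n(em/M)^M\le n^{-8}.$$
The function $\tilde p_k(\cdot)$ is independent of $Z_k$. Thus (6) and Markov's inequality give two further facts outside a negligible event:

- The markets with $(\tilde p_k(Z_k)-p^\circ(Z_k))^2>\beta(Z_k)$ have total share at most $1/n$.
- For all $k$ and all $y\in Z_k$, $(\tilde p_k(Z_k-y)-p^\circ(Z_k-y))^2\le\beta(Z_k-y)$.

Consequently,
$$\|\tilde p-p^\circ\|^2\le\Sigma_1(\beta)+\tfrac1n,\qquad\hat\Gamma(u)\le2\Sigma_2(\phi_u)+2\Sigma_2(\beta),\qquad\Sigma_2(\phi_u)\le2\hat\Gamma(u)+2\Sigma_2(\beta).$$
We also have $\Sigma_1(\phi_u)=\|u-p^\circ\|^2$. By (8), each of $\Sigma_1(\phi_u)$ and $\Sigma_2(\phi_u)$ is at most three times the other plus $CM\log n/n$. By (7) and (8), $\Sigma_i(\beta)\le n^{-2/3}e^{C\Lambda}$. The lemma follows. ∎

**Proof of Theorem 1.** Work outside the negligible events of Lemma A.2 and of Lemma A.1 applied to the anonymous strategies $\tilde p$ and $u$. Then
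$$R(p^\circ)-R(\tilde p)\le(\bar C+1)\eta .$$
If $\hat\Gamma(u)>C_3\eta$, then $\|u-p^\circ\|^2>(C_3-1)\eta/6$. Lemma A.1 gives $R(p^\circ)-R(u)\ge(\bar C+1)\eta$, so $R(\hat p)=R(\tilde p)\ge R(u)$.

Otherwise $\hat p=u$ and $\|u-p^\circ\|^2\le(6C_3+1)\eta$. In both cases, $R(\hat p)\ge R(u)$ and $R(\hat p)\ge R(p^\circ)-C\eta$. The first inequality proves (ii).

Now take expectations under Assumption 1. Revenues lie in $[0,1]$, so
$$\mathbb E_FR(\hat p)\ge\mathbb E_FR(p^\circ)-C\eta-n^{-7}.$$
For every anonymous $\check p$, Lemma A.1 gives $\mathbb E_FR(\check p)\le\mathbb E_FR(p^\circ)+\eta+n^{-7}$. Since $\Lambda\le Cm^{1/6}\sqrt{\log n}$, (i) follows. ∎

**Proof of Theorem 2.** Let $u_j$ be the rules of Lemma C.2, and take $u=u_n$.

(i) The pooled valuations are i.i.d. with density $\sum_kw_kf_k\in\mathcal P$. By Lemma C.2 and Theorem 1(ii),
$$\mathbb E_FR(\hat p)\ge\mathbb E_FR(\hat p_U)+c(n+1)^{-6}-n^{-7}.$$

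(ii) The strategy that charges $u_{|Z_k|}(Z_k)$ in market $k$ is anonymous, and $\Pr(|Z_k|\le4m)\ge3/4$. Hence $V_n(F)\ge\mathbb E_FR(\hat p_D)+cm^{-6}$. For large $n$, $cm^{-6}>n^{-1/2}\ge\varepsilon_n$, so Theorem 1(i) gives the claim.

(iii) Now $\Pr(1\le|Z_k|\le4m)\ge3/4-1/e$. The argument for (ii) therefore works when only the prices in nonempty markets are changed.

For the inequality, let $p_0$ be the optimal uniform price. Put $g_k=r_k'(p_0)$ and $G=\sum_kw_kg_k^2$. By (1), $2C^*(R_D^*-R_U^*)\le G\le\bar C^2$. We may assume $G>0$. Let $h=c\sqrt G$, with $c$ so small that $p_0+h\le1$ and $\bar C^2h^2\le G$. Define
$$\varphi(y)=\big[(p_0+h)\mathbf 1\{y\ge p_0+h\}-p_0\mathbf 1\{y\ge p_0\}\big]/h .$$
Then $|\varphi|\le1/h$, $|\int\varphi f_k-g_k|\le\bar Ch/2$ and $\int\varphi^2f_k\le C/h$. In particular, $g_k\int\varphi f_k\ge g_k^2/2-G/8$.

In market $k$, charge $p_0$ plus $t$ times the average of $\varphi$ over $Z_k$, and charge $p_0$ if $Z_k$ is empty. This strategy is anonymous. For $t=c'Gh$ with $c'$ small, its prices lie in $[0,1]$. Each market is nonempty with probability at least $1/2$, so (1) gives
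$$V_n(F)-R_U^*\ge t\Big(\frac G4-\frac G8\Big)-\frac{Ct^2}h\ge cG^{5/2}.$$
Theorem 1(i) completes the proof. ∎

## Appendix B. Proofs for lower bounds

**Proof of Theorem 3.** Let $\psi(x)=\frac12(\cos\pi x+\cos2\pi x)$ on $[-1,1]$, and $\psi=0$ elsewhere. Then $\psi$ is even, $\psi(0)=1$, $\int_0^1\psi=0$, $\int\psi^2=\frac12$, $|\psi|\le1$ and $|\psi'|\le5$.

Put $a=\min\{C_0/5,(2-C^*)/6\}$. For an integer $N\ge1$, let $h=1/(8N)$. For $\sigma\in\{0,1\}^N$ and $\tau=\pm1$, define
$$f_{\sigma,\tau}(y)=1+ah\Big[\tau\,\psi\Big(\frac{y-1/2}h\Big)+\sum_{b=1}^N\sigma_b\,\psi\Big(\frac yh-2b+1\Big)\Big].$$
The bumps do not overlap, and those indexed by $b$ lie in $[0,1/4]$. Each $f_{\sigma,\tau}$ belongs to $\mathcal P$ and takes values in $[1/2,3/2]$.

Its marginal revenue at $1/2$ is $-\tau ah/2$. By (1), its optimal price is $1/2-\tau x$ for some $x\in[ah/(2\bar C),ah/(2C^*)]$. Hence there are constants $c_4,C_4>0$ with two properties:

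- A price $p$ with $\tau(p-1/2)\ge0$ loses at least $c_4h^2$.
- The optimal price of any other member of the family loses at most $C_4h^2$.

Suppose that markets of total share $w$ have a common sign $\tau$, and take $N=\lceil(nw)^{1/3}\rceil$. Reversing that sign changes the law of the data by Kullback–Leibler divergence at most $4a^2nwh^3\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Averaged over the two signs, any strategy therefore loses at least $c_4h^2/4$ per buyer in each of these markets, relative to the optimal price.

(i) Give all markets the density $f_{0,\tau}$, so that $w=1$. A constant price is optimal, and so $V_n(F)=R_D^*$. Thus $\mathscr R_n(K)\ge c_4h^2/4\ge cn^{-2/3}$.

(ii) Put $\mu=n/K$ and $N=\lceil\mu^{1/3}\rceil$. By hypothesis, $N$ exceeds a large multiple of $\log(2K)$. For $N\ge8$, the Gilbert–Varshamov bound provides at least $2^{N/8}$ words in $\{0,1\}^N$ at pairwise Hamming distance at least $N/8$ (Tsybakov, 2009, Lemma 2.9). Choose $K$ of them, $\sigma^1,\dots,\sigma^K$, and let $f_k=f_{\sigma^k,\tau_k}$ with independent uniform signs $\tau_k$.

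Apply the two-point bound to one market at a time. On average over the signs, every strategy earns at most $R_D^*-c_4h^2/4$.

Now fix the signs and consider the following strategy. In each market, select the density in the list $f_1,\dots,f_K$ that gives its sample the highest likelihood, breaking ties by list order. Charge the optimal price for that density. The same function is applied to every sample, so the strategy is anonymous.

For $l\ne k$ we have $\int(f_k-f_l)^2\ge Na^2h^3/16$. Hence $\int\sqrt{f_kf_l}\le1-c/N^2$. The probability of a wrong selection in market $k$ is at most
$$K\,\mathbb E(1-c/N^2)^{|Z_k|}\le Ke^{-c\mu/N^2}\le Ke^{-cN/8}\le\frac{c_4}{8C_4},$$
provided that the constant in the hypothesis is large enough. Thus $V_n(F)\ge R_D^*-c_4h^2/8$ for every choice of signs. It follows that $\mathscr R_n(K)\ge c_4h^2/8\ge c\mu^{-2/3}$. ∎

## Appendix C. Auxiliary lemmas

**Proof of Lemma 1.** The empty sample forms one cell, on which we use the constant functions. Fix a size $j$ with $1\le j\le M\le B^3$.

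*Step 1: cells.* Divide $[0,1]$ into $B$ equal bins, and let $n_b$ be the number of points of $z$ in bin $b$. Let $\Phi_z(x)=\#\{y\in z:y\le x\}$. Let $\bar\Phi_z$ be its linear interpolation at the points $b/B$. Define
$$T_1(z)=\int_0^1|\Phi_z-\bar\Phi_z|,\qquad T_2(z)=\sum_{b<B}|n_{b+1}-n_b| .$$

Let $z$ consist of $j$ independent draws from $f\in\mathcal P$. Both $\Phi_z(x)-\bar\Phi_z(x)$ and $n_{b+1}-n_b$ have the form $\sum_{y\in z}\chi(y)$. In each case $|\chi|\le1$, $\chi$ is supported on at most two adjacent bins, and $\int\chi=0$. Such a sum has mean at most $Cj/B^2\le CB$ in absolute value, and variance at most $Cj/B\le CB^2$. Thus $\mathbb ET_1\le CB$ and $\mathbb ET_2\le CB^2$.

Moving one point changes $T_1$ by at most $2/B$ and $T_2$ by at most $4$. By the bounded differences inequality, each of the events $T_1>\mathbb ET_1+2\Lambda$ and $T_2>\mathbb ET_2+4B\Lambda$ has probability at most $n^{-2}$. So for a constant $C_5$, with probability at least $1-2n^{-2}$,
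$$T_1\le C_5\Lambda,\qquad T_2\le C_5B\Lambda. \tag{9}$$

Partition the samples that satisfy (9) by the integers $\kappa_b=\lfloor\Phi_z(b/B)/\Lambda\rfloor$, $0\le b\le B$. The parts of positive measure are the cells. By (9),
$$\sum_{0<b<B}|\kappa_{b+1}-2\kappa_b+\kappa_{b-1}|\le(C_5+2)B .$$
There are at most $e^{CB}$ such vectors of second differences, and at most $(M+1)^2$ choices of $(\kappa_0,\kappa_1)$. Over all sizes, there are at most $e^{C\Lambda}$ cells.

If $z,z'$ share a cell, then $\int|\Phi_z-\Phi_{z'}|\le(2C_5+1)\Lambda$. By (1), $\log f$ is Lipschitz. Integration by parts gives
$$|\log f^{\otimes}(z)-\log f^{\otimes}(z')|=\Big|\int(\log f)'\,(\Phi_z-\Phi_{z'})\Big|\le C\Lambda .$$
This proves (a).

*Step 2: approximating products.* We construct a space $E_{j,t}$ of bounded symmetric functions on $[0,1]^j$, of dimension at most $2^te^{C\Lambda}$, such that each $f\in\mathcal P$ has some $v\in E_{j,t}$ with
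$$\int_{[0,1]^j}\frac{(f^{\otimes}-v)^2}{f^{\otimes}}\le4^{-t}e^{C\Lambda}. \tag{10}$$

Choose $f_0\in\mathcal N$ within $1/B$ of $f$. For $l\ge1$, let $\bar g_l$ be the step function obtained by averaging $f-f_0$ over $B2^l$ equal bins. Put $g_1=\bar g_1$ and $g_l=\bar g_l-\bar g_{l-1}$ for $l\ge2$. The $g_l$ are orthogonal in $L^2[0,1]$, integrate to zero, sum to $f-f_0$, and satisfy $|g_l|\le C2^{-l}/B$.

For complex $|\zeta|<2$, let $f_\zeta=f_0+\sum_l\zeta^lg_l$. Put $\gamma=B/(4\Lambda)\le1/2$, so that $\gamma S\le C\Lambda$ and $B/\gamma=4\Lambda$. On the circle $|\zeta|=2^{1-\gamma}$,
$$\int\frac{|f_\zeta|^2}f=1+\int\frac{|f_\zeta-f|^2}f\le1+\frac C{B^2}\sum_l4^{-\gamma l}\le1+\frac C{\gamma B^2}.$$
Since $j\le B^3$, it follows that $\int|f_\zeta^{\otimes}|^2/f^{\otimes}\le e^{C\Lambda}$ on this circle.

Expand $f_\zeta^{\otimes}=\sum_{i\ge0}\zeta^iv_i$. By Cauchy's estimate, $v_i$ has norm at most $2^{-(1-\gamma)i}e^{C\Lambda}$ in $L^2(1/f^{\otimes})$. Evaluating the series at $\zeta=1$ shows that $v=\sum_{i\le t}v_i$ satisfies (10).

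Give $f_0$ weight zero, and give weight $l$ to the indicator of each of the $B2^l$ bins at level $l$. The function $v$ is a linear combination of symmetrized $j$-fold products of these functions, with total weight at most $t$. Let $E_{j,t}$ be the span of all such products, over all $f_0\in\mathcal N$.

Given $f_0$, a symmetrized product is determined by its multiset of indicators. With $x=2^{-1-\gamma}$, the number of multisets of weight at most $t$ is at most
$$x^{-t}\prod_{l\ge1}(1-x^l)^{-B2^l}\le2^{(1+\gamma)t}\exp\Big(2B\sum_{l\ge1}2^{-\gamma l}\Big)\le2^te^{C\Lambda}.$$
Multiplying by $|\mathcal N|$ gives the dimension bound.

*Step 3: kernels.* Let $H_t\subset L^2(\nu)$ consist of the functions that vanish off $\mathcal T$ and agree, on each cell of size-$j$ samples, with some element of $E_{j,t}$. Its dimension is at most $2^te^{C\Lambda}$. Choose an orthonormal basis $(\phi_i)$ of bounded functions, each supported on one cell. Put $\pi_t(z,z')=\sum_i\phi_i(z)\phi_i(z')$. Then (b) holds, and $\Pi_t$ is the orthogonal projection onto $H_t$.

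Let $A$ be a cell of size-$j$ samples. Let $v$ satisfy (10) for $f_k$, and put $v^*=e^{-\lambda_k}\lambda_k^jv$. The projection acts cell by cell, so (a) gives
$$\int_A\frac{(P_k-\Pi_tP_k)^2}{P_k}\,d\nu\le\frac1{\inf_AP_k}\int_A(P_k-v^*)^2\,d\nu\le e^{C\Lambda}\int_A\frac{(P_k-v^*)^2}{P_k}\,d\nu .$$
By (10), the sum over these cells is at most $4^{-t}e^{C\Lambda}e^{-\lambda_k}\lambda_k^j/j!$. Summing over $j$ proves (c). ∎

**Lemma C.1.** Let $U_1,\dots,U_K$ be independent with $\sum_l\mathbb EU_l^2\le v$, and fix $k$. With probability at least $1-3e^{-q}$, the trimmed sum over $l\ne k$ defined in Section 3.1 is within $C\sqrt{qv}$ of $\sum_l\mathbb EU_l$.

*Proof.* Assume $v>0$ and put $\tau=3\sqrt{v/q}$. The number of terms with $|U_l|>\tau$ has mean at most $q/9$. It is therefore at least $q$ with probability at most $(e/9)^q\le e^{-q}$. Otherwise all such terms are discarded, and the trimmed sum is within $q\tau$ of $\sum_{l\ne k}U_l\mathbf 1\{|U_l|\le\tau\}$.

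By Bernstein's inequality, this last sum is within $\sqrt{2qv}+2q\tau$ of its mean with probability at least $1-2e^{-q}$. Its mean is within $v/\tau+|\mathbb EU_k|\le v/\tau+\sqrt v$ of $\sum_l\mathbb EU_l$. ∎

**Lemma C.2.** Let $\mathrm e(z)$ be the ERM price, with $\mathrm e(\emptyset)=1$. For each $j\ge0$ there is a rule $u_j$ such that, for every $f\in\mathcal P$ and a sample $Z$ of $j$ independent draws from $f$,
$$\mathbb E\,r(u_j(Z))\ge\mathbb E\,r(\mathrm e(Z))+c(j+1)^{-6}.$$

*Proof.* Take $u_0=1/2$ and $u_1(y)=\max\{y,1/\bar C\}$. Each gains a constant, by (1) and $r'(p)\ge1-\bar Cp$.

Let $j\ge2$ and $h=c_0j^{-3}$, with $c_0$ small. Form $Z'$ by choosing one observation at random and adding a uniform draw from $[-h,h]$. Cancel the move if it leaves $[0,1]$. Let $u_j$ be the conditional mean of $(\mathrm e(Z)+\mathrm e(Z'))/2$ given $Z$, and put $\delta^2=\mathbb E(\mathrm e(Z)-\mathrm e(Z'))^2$.

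The transition kernel from the old point $y$ to the new point $y'$ is symmetric, and $|f(y)-f(y')|\le Chf(y)$. Symmetrizing in $(y,y')$ gives
$$\big|\mathbb E[r(\mathrm e(Z'))-r(\mathrm e(Z))]\big|\le Ch\,\mathbb E|r(\mathrm e(Z'))-r(\mathrm e(Z))|\le Ch\delta .$$
By strong concavity,
$$\mathbb E\,r(u_j)-\mathbb E\,r(\mathrm e(Z))\ge C^*\delta^2/8-Ch\delta. \tag{11}$$

It remains to bound $\delta$ from below. By exchangeability, we may assume that $Y_1$ is moved. Consider the event that at least $\max\{2,cj\}$ observations exceed $1/2$, and that all observations are at distance at least $h$ from each other and from $1$. The first condition has probability bounded below uniformly in $j\ge2$, by (1). The second fails with probability at most $Cj^2h$. So for small $c_0$ the event has probability at least $c$. With probability at least $c/j$, it occurs together with $\mathrm e(Z)=Y_1$.

In that case, let $z=Z-Y_1$, and let $(y_-,y_+)$ be the gap in $z\cup\{0,1\}$ that contains $Y_1$. Let $s-1$ be the number of points of $z$ above the gap. As a point $y$ moves within the gap, the empirical objective at price $y$ is $sy$. The largest objective at a point of $z$ stays constant. Write it as $st=s'y^*$, where $y^*\in z$ is the almost surely unique maximizer and $s'\ne s$ is its number of sales. The ERM price is $y$ when $y>t$, and $y^*$ when $y<t$. Moreover:

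- $t\ge c_6$ for a constant $c_6>0$, because a fixed fraction of $j$ points of $z$ exceed $1/2$.
- $|y^*-t|=t|s-s'|/s'\ge t/j$.
- $t-y_-\ge t/j$, because either $y_-=0$, or $(s+1)y_-\le st$ and $s+1\le j$.
- $y_+-t\ge y_+-Y_1\ge h$.

Thus, with probability at least $c/j$, the sample $z$ has a gap and a threshold $t$ with these four properties. This event depends only on $z$, which is independent of $Y_1$.

Condition on such a $z$, and take $c_0\le c_6$. With probability at least $ch$, the point $Y_1$ lies in $(t,t+h/2)$ and moves into $(t-h/2,t)$. The ERM price then changes by at least $c_6/(2j)$. Hence $\delta^2\ge chj^{-3}$, with $c$ independent of $c_0$.

It follows that $h/\delta\le C\sqrt{c_0}$. For small $c_0$, the right side of (11) is at least $C^*\delta^2/16\ge cj^{-6}$. ∎
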